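# Short proofs for the equilibrium curvature of Stein variational gradient descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stein variational gradient descent approximates a probability distribution by particles that interact through a positive definite kernel. Duncan, Nüsken and Szpruch studied the choice of kernel through the curvature of the KL-divergence at equilibrium. They showed that a positive lower bound on this curvature is impossible for smooth kernels and, on the line, for decaying translation-invariant kernels, but holds for a nondifferentiable kernel with weighted tails. We prove these three statements directly on test functions, without self-adjoint extensions, spectral theory or density arguments. The second needs fewer hypotheses than before, and the constant in the third doubles. We also show that an equivalence with a Poincaré inequality, on which the original argument for smooth kernels relies, holds in general in one direction only.

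## 1. Introduction

A basic task in Bayesian computation is to approximate a density $\pi\propto e^{-V}$ on $\mathbb R^d$ whose normalising constant is unknown. Stein variational gradient descent (SVGD), due to Liu and Wang (2016), moves a cloud of particles along vector fields from the reproducing kernel Hilbert space (RKHS) of a kernel $k$. In the limit of many particles and small steps, their density solves

$$
\partial_t\rho=\nabla\cdot\Big(\rho\int k(\cdot,y)\,\big(\nabla\rho+\rho\nabla V\big)(y)\,dy\Big). \tag{1}
$$

Liu (2017) interpreted (1) as a gradient flow of $\mathrm{KL}(\cdot\,|\,\pi)$ for a metric that depends on $k$.

Duncan, Nüsken and Szpruch (2023), cited below as [DNS] with the numbering of the journal version, asked for which kernels the Hessian of the KL-divergence at $\pi$ dominates a positive multiple of this metric. Their answer consists of two obstructions and a construction (Lemma 39, Corollary 42 and Example 1), and it is the basis of their recommendation of rough kernels with adapted tails. We take these statements together as the main theorem of that paper and restate them as Theorem 4. (The one item labelled "Theorem" in [DNS] is an informal convexity principle quoted from Villani.)

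### 1.1 Previous work

The closest work is [DNS] itself, and we know of no other proof of the theorem. Korba et al. (2020) quote it in their analysis of the discrete-time algorithm. Nüsken and Renger (2021) develop the geometry further and relate it to large deviations.

Carrillo, Skrzeczkowski and Warnett (2024) prove a Stein-log-Sobolev inequality for weighted convolution kernels whose Fourier transform decays quadratically, and disprove it for three families of kernels of convolution type. Chizat et al. (2026) treat Riesz kernels on the torus, where the entropy dissipation is comparable to a squared Sobolev norm, and obtain convergence rates. These results concern log-Sobolev inequalities and the nonlinear flow, rather than the curvature bound for a general kernel.

Several ingredients below are borrowed.

- Representing the Stein operator by an RKHS inner product is the basis of kernel Stein discrepancies (Chwialkowski et al., 2016; Liu et al., 2016; Oates et al., 2017).
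- Our use of Bessel's inequality is the textbook computation of the Hilbert–Schmidt norm of an RKHS embedding (Steinwart and Christmann, 2008, Section 4.3).
- The ideas of exploiting a finite trace, of sending test fields to infinity, and of substituting $v=\pi^{-1/2}f$ come from [DNS].
- The position and momentum variables in Appendix A are standard for landmark geodesics (Bauer et al., 2014), and were used for the Stein metric by Wang and Li (2022).
- Proposition 6 adapts the classical link between the Poincaré inequality and the integrated $\Gamma_2$-criterion (Bakry et al., 2014, Section 4.8).

### 1.2 Our contribution

The original proofs first convert the curvature bound into a different inequality. We work with the bound itself, which removes the conversion steps:

| Statement | Route in [DNS] | Route here |
|---|---|---|
| Smooth kernels | Friedrichs extension of an operator $\mathcal L$, its null space and range, $\mathcal L^{-1/2}$, compactness, two spectral theorems | Gram–Schmidt and Bessel's inequality |
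| Translation-invariant kernels | Reformulation on the whole RKHS by density, then translation | Translation of two bump functions |
| Weighted Matérn kernel | Reformulation, identification of the RKHS, then an integration by parts | One pointwise identity, integrated |

The complete proof is Appendix B.1, and it uses only the preliminaries in Section 2. In addition:

- We derive the Hessian formula of [DNS] from the product rule, and give a short proof of their one-dimensional criterion.
- We show that the curvature bound does not in general imply the Stein–Poincaré inequality, contrary to [DNS, Lemma 35], and prove a corrected statement. The main theorem is unaffected.
- We extend the obstruction for translation-invariant kernels to all dimensions. We also show that no continuous kernel satisfies the Stein–Poincaré inequality when $d\ge2$.

Section 2 fixes notation and Section 3 computes the Hessian. Section 4 states the main theorem and its complements, and Section 5 concludes. Proofs are collected in the appendices.

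## 2. Assumptions and Preliminaries

Unless stated otherwise, we work under the standing assumptions of [DNS].

**Assumption 1.** The kernel $k$ is continuous, symmetric and positive definite.

**Assumption 2.** We have $\iint k\,d\mu\,d\mu>0$ for every finite signed Borel measure $\mu\neq0$.

**Assumption 3.** The probability density $\pi=e^{-V}/Z$ is smooth and positive, and $\int k(x,x)\,d\pi(x)<\infty$.

Write $\mathcal D=C_c^\infty(\mathbb R^d)$ and $\mathcal D_0=\{\phi\in\mathcal D:\int\phi\,d\pi=0\}$. The norm of $L^2(\pi)$ is $\|\cdot\|_\pi$, and $H^1(\pi)$ is the corresponding Sobolev space. The RKHS of $k$ is $\mathcal H_k$, and $\|\cdot\|_{\mathcal H}$ denotes the norm of $\mathcal H_k$ or of $\mathcal H_k^d$. We set $k_x=k(x,\cdot)$. The map $x\mapsto k_x$ is continuous into $\mathcal H_k$, since $k$ is continuous. Finally, $\chi_R=\chi(\cdot/R)$, where $\chi\in\mathcal D$ takes values in $[0,1]$ and equals $1$ near the origin.

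For a continuous, compactly supported vector field $m$, put $Km=\int k_y\,m(y)\,dy\in\mathcal H_k^d$. By the reproducing property,

$$
\langle Km,v\rangle_{\mathcal H}=\int m\cdot v\,dx,\qquad
\|Km\|_{\mathcal H}^2=\iint k(y,z)\,m(y)\cdot m(z)\,dy\,dz. \tag{2}
$$

In particular, Assumption 2 makes $K$ injective. For $\Psi\in\mathcal D$, define

$$
v_\Psi=K(\pi\nabla\Psi),\qquad Sv=\nabla V\cdot v-\nabla\cdot v,\qquad \mathcal L\Psi=Sv_\Psi .
$$

Derivatives are distributional, and $\|Sv\|_\pi=\infty$ if $Sv\notin L^2(\pi)$. Since $\pi Sv=-\nabla\cdot(\pi v)$, we have

$$
\langle v_\phi,v_\Psi\rangle_{\mathcal H}=\int\nabla\phi\cdot v_\Psi\,d\pi=\langle\phi,\mathcal L\Psi\rangle_\pi
\qquad\text{for }\phi,\Psi\in\mathcal D\text{ with }\mathcal L\Psi\in L^2(\pi). \tag{3}
$$

We write $k\in C^{1,1}$ if the derivatives $\partial_i^1k$, $\partial_j^2k$ and $\partial_i^1\partial_j^2k$ exist and are continuous, the superscript indicating the argument. We use one standard fact about such kernels (Steinwart and Christmann, 2008, Lemma 4.34): the map $x\mapsto k_x$ is continuously differentiable into $\mathcal H_k$, with $\|\partial_{x_i}k_x\|_{\mathcal H}^2=\partial_i^1\partial_i^2k(x,x)$. Therefore

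$$
s(x,y)=k(x,y)\nabla V(x)-\nabla_xk(x,y)
$$

satisfies

$$
Sv(x)=\langle v,s(x,\cdot)\rangle_{\mathcal H}\quad(v\in\mathcal H_k^d),\qquad \|s(x,\cdot)\|_{\mathcal H}^2=\kappa(x), \tag{4}
$$

where

$$
\kappa(x)=\sum_{i=1}^d\Big[(\partial_iV(x))^2k(x,x)-\partial_iV(x)\,(\partial_i^1k+\partial_i^2k)(x,x)+\partial_i^1\partial_i^2k(x,x)\Big].
$$

## 3. Second order calculus

This section explains where the curvature bound comes from. Following [DNS], a *Stein geodesic* is a smooth solution of

$$
\partial_t\rho+\nabla\cdot(\rho w)=0,\qquad \partial_t\Psi+w\cdot\nabla\Psi=0,\qquad w=\int k(\cdot,z)\nabla\Psi(z)\,d\rho(z), \tag{5}
$$

where each $\rho_t$ is a positive probability density.

The Hessian computation in [DNS, Lemma 25] leaves conditions at infinity implicit. We require that $k\in C^2$, that $w$ generates a flow, that $\mathrm{KL}(\rho_0|\pi)<\infty$, and that derivatives pass under the integrals involved. Appendix A gives sufficient conditions.

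**Proposition 1 (Hessian along geodesics).** *In this setting, with $\rho=\rho_0$ and $\Psi=\Psi_0$,*

$$
\frac{d^2}{dt^2}\mathrm{KL}(\rho_t|\pi)\Big|_{t=0}=\sum_{i,j}\iint\partial_i\Psi(y)\,q_{ij}(y,z)\,\partial_j\Psi(z)\,d\rho(y)\,d\rho(z),
$$

*where*

$$
q_{ij}(y,z)=\int\Big[\partial_{x_j}s_i(x,y)\,k(x,z)+\partial_{y_j}s_i(x,y)\,k(y,z)-\delta_{ij}\,s(x,y)\cdot\nabla_yk(y,z)\Big]d\rho(x). \tag{6}
$$

*Proof.* See Appendix A. ∎

Since $s_i=-e^{V(x)}\partial_{x_i}(e^{-V(x)}k)$, this is the formula of [DNS].

At equilibrium, neither geodesics nor derivatives of $k$ are needed. If a curve leaves $\pi$ with velocity field $v_\Psi$, the continuity equation at $t=0$ reads $\partial_t(\rho_t/\pi)=\mathcal L\Psi$.

**Lemma 2 (Hessian at equilibrium).** *If probability densities $\rho_t$ satisfy $(\rho_t/\pi-1)/t\to\mathcal L\Psi$ in $L^2(\pi)$ as $t\to0$, then*

$$
\mathrm{KL}(\rho_t|\pi)=\tfrac12t^2\|\mathcal L\Psi\|_\pi^2+o(t^2).
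$$

*Proof.* See Appendix A. ∎

Thus $\mathrm{Hess}_\pi(\Psi,\Psi)=\|\mathcal L\Psi\|_\pi^2$. This is also the form in which the equilibrium Hessian enters the proofs in [DNS].

## 4. Curvature at equilibrium

**Definition 3.** Let $\lambda>0$. The *curvature bound* and the *Stein–Poincaré inequality* are, respectively,

$$
\|\mathcal L\Psi\|_\pi^2\ge\lambda\|v_\Psi\|_{\mathcal H}^2\qquad\text{for all }\Psi\in\mathcal D, \tag{C}
$$

$$
\|v_\phi\|_{\mathcal H}^2\ge\lambda\|\phi\|_\pi^2\qquad\text{for all }\phi\in\mathcal D_0. \tag{P}
$$

In [DNS], the validity of (C) for some $\lambda>0$ is the definition of *exponential decay near equilibrium*.

**Theorem 4 (Choice of kernel).**

1. *Let $k\in C^{1,1}$ and $\int\kappa\,d\pi<\infty$. Then (C) and (P) fail for every $\lambda>0$.*
2. *Let $d=1$ and $k(x,y)=h(x-y)$, where $h$ vanishes at infinity. Suppose that $V''$ is bounded, or merely that $V'\in L^2(\pi)$. Then (C) fails for every $\lambda>0$.*
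3. *Let $d=1$ and $k(x,y)=\pi(x)^{-1/2}e^{-|x-y|}\pi(y)^{-1/2}$. If $V''+\frac12(V')^2\ge\tilde\lambda>0$, then (C) holds with $\lambda=\min(2,\tilde\lambda)$.*

*Proof.* See Appendix B.1. ∎

**Remark 5.** Part 1 is [DNS, Lemma 39]. Part 2 contains [DNS, Corollary 42], which further assumes that $h$ is absolutely continuous and $C^1$ away from the origin, that $h'$ vanishes at infinity, and that $\mathcal H_k$ embeds densely in $H^1(\pi)$. Part 3 is [DNS, Example 1], where the constant is $\min(1,\tilde\lambda/2)$. The kernel in part 3 violates the integrability condition in Assumption 3, so that condition is dropped for this kernel.

We next compare the two inequalities.

**Proposition 6.** *Fix $\lambda>0$.*

1. *(P) implies (C).*
2. *(C) implies (P), provided that every $\phi\in\mathcal D_0$ is an $L^2(\pi)$-limit of functions $\mathcal L\Psi$ with $\Psi\in\mathcal D$.*

*Proof.* See Appendix B.2. ∎

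In [DNS, Lemma 35] the equivalence is asserted without the proviso. It is false in that generality.

**Proposition 7 (Counterexample).** *Let $\pi$ be the standard Gaussian on $\mathbb R$. There is a bounded kernel satisfying Assumptions 1–3 for which (C) holds with $\lambda=1$, while (P) fails for every $\lambda>0$. For this kernel, $\mathcal L$ extends to an orthogonal projection on $L^2(\pi)$.*

*Proof.* See Appendix B.3. ∎

**Remark 8.** The argument in [DNS] infers from Assumption 2 that the range of $\mathcal L$ is dense in the centred functions. This requires excluding all nonconstant null vectors $\phi\in L^2(\pi)$. Assumption 2 applies only when $\pi\nabla\phi$ is a finite measure, which need not be the case.

### 4.1 The one-dimensional case

In the one-dimensional situations considered in [DNS], the passage from (C) to (P) is valid. The first part of the next result includes their Lemma 41.

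**Proposition 9.** *Let $d=1$.*

1. *Suppose that $V''$ is bounded and that $\mathcal H_k$ embeds densely in $H^1(\pi)$. Then (C) and (P) are both equivalent to*
$$
\int\big((v')^2+V''v^2\big)\,d\pi\ge\lambda\|v\|_{\mathcal H}^2\qquad\text{for all }v\in\mathcal H_k. \tag{7}
$$
2. *In the setting of Theorem 4(3), (P) holds with $\lambda=\min(2,\tilde\lambda)$.*

*Proof.* See Appendix B.2. ∎

### 4.2 Higher dimensions

Extending the one-dimensional analysis is posed as a problem in [DNS]. Explicit test functions give two negative answers.

**Proposition 10.**

1. *Let $d\ge1$, let $\nabla^2V$ be bounded, and let $k(x,y)=h(x-y)$ with $h$ vanishing at infinity. Then (C) fails for every $\lambda>0$.*
2. *Let $d\ge2$. Then (P) fails for every $\lambda>0$ and every kernel satisfying Assumption 1.*

*Proof.* See Appendix B.4. ∎

For Riesz kernels on the torus, the phenomenon in part 2 is already visible in the Sobolev norm comparison of Chizat et al. (2026).

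## 5. Conclusions

The theorem of Duncan, Nüsken and Szpruch can be proved without leaving the class of fields $v_\Psi$. For a smooth kernel, the curvatures along any orthonormal sequence of these fields are summable. For a translation-invariant kernel, the fields can be moved away from the mass of $\pi$ without losing their norm. For the weighted Matérn kernel, both sides of (C) are explicit first-order integrals.

All statements here concern the Hessian and the inequalities (C) and (P). We make no claim about convergence rates for the nonlinear equation (1). Proposition 7 suggests that (P) is the more appropriate notion of a local rate, since (C) does not detect null vectors of $\mathcal L$ outside $\mathcal D$.

## Appendix A. Proofs for Section 3

**Proof of Proposition 1.** Let $X_t$ and $Y_t$ follow the flow of $w$ from independent initial points with law $\rho_0$, so that both have law $\rho_t$. Put $P_t=\nabla\Psi_t(Y_t)$. The first equation in (5) and the gradient of the second give

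$$
\frac{d}{dt}\log\frac{\rho_t}{\pi}(X_t)=Sw_t(X_t),\qquad \dot P_l=-\sum_i\partial_lw_i(Y)\,P_i .
$$

Since $Sw_t(x)=\mathbb E[s(x,Y_t)\cdot P_t]$, we obtain

$$
\frac d{dt}\mathrm{KL}(\rho_t|\pi)=\mathbb E\big[s(X_t,Y_t)\cdot P_t\big].
$$

Differentiating in $X$, $Y$ and $P$ in turn yields

$$
\frac{d^2}{dt^2}\mathrm{KL}(\rho_t|\pi)=\sum_{i,j}\mathbb E\Big[P_i\Big(\partial_{x_j}s_i(X,Y)\,w_j(X)+\partial_{y_j}s_i(X,Y)\,w_j(Y)-s_j(X,Y)\,\partial_jw_i(Y)\Big)\Big].
$$

Inserting the definition of $w$ gives the three terms of (6). ∎

The requirements of Section 3 hold, for example, under the following conditions:

- $k\in C^2$ is bounded together with its derivatives up to order two;
- $\nabla^2V$ and $\nabla\Psi_t$ are uniformly bounded;
- $\rho_0$ has finite first moment and finite KL-divergence.

Indeed, $w$ and its Jacobian are then bounded, and each time derivative taken under an expectation is $O(1+|X_0|)$, locally uniformly in $t$.

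**Proof of Lemma 2.** Write $r\log r-r+1=(r-1)^2\theta(r)$, where $\theta$ is bounded and continuous on $[0,\infty)$ and $\theta(1)=\frac12$. With $r_t=\rho_t/\pi$,

$$
t^{-2}\,\mathrm{KL}(\rho_t|\pi)=\int\Big(\frac{r_t-1}{t}\Big)^2\theta(r_t)\,d\pi .
$$

The first factor tends to $(\mathcal L\Psi)^2$ in $L^1(\pi)$. The second is uniformly bounded and tends to $\frac12$ in $\pi$-probability. ∎

## Appendix B. Proofs for Section 4

### B.1 Proof of Theorem 4

**Part 1.** The linear map $\Psi\mapsto v_\Psi$ is injective on the infinite-dimensional space $\mathcal D_0$. By Gram–Schmidt, there are $\Psi_1,\Psi_2,\ldots\in\mathcal D_0$ whose fields $v_{\Psi_n}$ are orthonormal in $\mathcal H_k^d$. By (4) and Bessel's inequality,

$$
\sum_n|\mathcal L\Psi_n(x)|^2=\sum_n\langle v_{\Psi_n},s(x,\cdot)\rangle_{\mathcal H}^2\le\kappa(x).
$$

Integrating against $\pi$ shows that $\|\mathcal L\Psi_n\|_\pi\to0$. Since $\|v_{\Psi_n}\|_{\mathcal H}=1$, (C) fails.

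By (3), $1\le\|\Psi_n\|_\pi\|\mathcal L\Psi_n\|_\pi$. Hence $\|\Psi_n\|_\pi\to\infty$, and (P) fails too. ∎

**Part 2.** Suppose that $V'\in L^2(\pi)$. Fix a nonzero $\eta\in\mathcal D$ supported in $[0,1]$, and let $\eta_n=\eta(\cdot-n)$. Choose $(\alpha_n,\beta_n)$ on the unit circle so that $m_n=\alpha_n\eta_n+\beta_n\eta_{n+1}$ satisfies $\int(m_n/\pi)\,dx=0$. Then $m_n/\pi=\Psi_n'$ for some $\Psi_n\in\mathcal D$, and

$$
v_{\Psi_n}=Km_n=\alpha_n\,g(\cdot-n)+\beta_n\,g(\cdot-n-1),\qquad g=h*\eta .
$$

By (2) and translation invariance, $\|v_{\Psi_n}\|_{\mathcal H}=\|\alpha_nK\eta_0+\beta_nK\eta_1\|_{\mathcal H}$. This is bounded away from zero, because $K\eta_0$ and $K\eta_1$ are linearly independent.

The functions $g$ and $g'=h*\eta'$ are bounded and vanish at infinity. Thus $\mathcal L\Psi_n\to0$ pointwise, with $|\mathcal L\Psi_n|\le C(1+|V'|)$. Dominated convergence gives $\|\mathcal L\Psi_n\|_\pi\to0$, so (C) fails.

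Finally, a bounded Hessian of $V$ implies $\nabla V\in L^2(\pi)$ in any dimension. Indeed,

$$
\int\chi_R^2|\nabla V|^2d\pi=\int\big(\chi_R^2\Delta V+2\chi_R\nabla\chi_R\cdot\nabla V\big)d\pi\le C+\frac12\int\chi_R^2|\nabla V|^2d\pi,
$$

with $C$ independent of $R\ge1$, and we may let $R\to\infty$. ∎

**Part 3.** Let $g=\pi^{1/2}\Psi'$ and $f=e^{-|\cdot|}*g$, so that $v_\Psi=\pi^{-1/2}f$. The function $f$ is smooth, $f$ and $f'$ decay exponentially, and $f-f''=2g$. Hence

$$
\|v_\Psi\|_{\mathcal H}^2=\int fg\,dx=\frac12\int\big(f^2+(f')^2\big)dx,\qquad
\|\mathcal L\Psi\|_\pi^2=\int\big(f'-\tfrac12V'f\big)^2dx. \tag{8}
$$

With $\lambda=\min(2,\tilde\lambda)$, we have pointwise

$$
\big(f'-\tfrac12V'f\big)^2+\tfrac12(V'f^2)'=(f')^2+\tfrac12\big(V''+\tfrac12(V')^2\big)f^2\ge\tfrac\lambda2\big(f^2+(f')^2\big). \tag{9}
$$

We may assume that $\|\mathcal L\Psi\|_\pi<\infty$. Then $V'f\in L^2(\mathbb R)$, so $V'f^2$ is integrable and tends to zero along some sequences $a_n\to-\infty$ and $b_n\to\infty$. Integrating (9) over $[a_n,b_n]$ and letting $n\to\infty$ gives (C). ∎

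### B.2 Proofs of Propositions 6 and 9

**Proof of Proposition 6.** For part 1, we may assume that $\mathcal L\Psi\in L^2(\pi)$. Choose $c_R$ so that $\phi_R=\Psi-c_R\chi_R\in\mathcal D_0$. The constants $c_R$ stay bounded as $R\to\infty$, and

$$
\|v_{\chi_R}\|_{\mathcal H}\le CR^{-1}\int k(x,x)^{1/2}d\pi\to0 .
$$

Hence $v_{\phi_R}\to v_\Psi$ in $\mathcal H_k^d$. By (3) and (P),

$$
\langle v_{\phi_R},v_\Psi\rangle_{\mathcal H}=\langle\phi_R,\mathcal L\Psi\rangle_\pi\le\lambda^{-1/2}\|v_{\phi_R}\|_{\mathcal H}\|\mathcal L\Psi\|_\pi .
$$

Letting $R\to\infty$ gives (C).

For part 2, let $\phi\in\mathcal D_0$. Whenever $\mathcal L\Psi\in L^2(\pi)$, (3) and (C) give

$$
\langle\phi,\mathcal L\Psi\rangle_\pi\le\lambda^{-1/2}\|v_\phi\|_{\mathcal H}\|\mathcal L\Psi\|_\pi .
$$

Letting $\mathcal L\Psi\to\phi$ gives (P). ∎

**Proof of Proposition 9.** For $\phi\in\mathcal D_0$, the function $u_\phi(x)=\pi(x)^{-1}\int_x^\infty\phi\,d\pi$ belongs to $\mathcal D$ and solves $Su_\phi=\phi$. We use it in both parts.

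*Part 1.* For $v\in\mathcal D$, integrating the identity $(Sv)^2\pi=\big((v')^2+V''v^2\big)\pi-(V'v^2\pi)'$ gives

$$
\|Sv\|_\pi^2=\int\big((v')^2+V''v^2\big)\,d\pi. \tag{10}
$$

By cutoff and mollification, $\mathcal D$ is dense in $H^1(\pi)$. Whenever $V''$ is bounded, it follows that $S:H^1(\pi)\to L^2(\pi)$ is bounded and that (10) holds on $H^1(\pi)$.

If $v\in\mathcal H_k$ is orthogonal to every $v_\Psi$, then $\pi v$ is constant by (2). It is also integrable, so $v=0$. The fields $v_\Psi$ are therefore dense in $\mathcal H_k$, and (10) shows that (C) is equivalent to (7).

These fields are then dense in $H^1(\pi)$ as well. Approximating $u_\phi$ by them verifies the proviso in Proposition 6, so (C) is equivalent to (P).

*Part 2.* Define $g$ and $f$ as in the proof of Theorem 4(3), with $\Psi=\phi$, and let $F=\pi^{1/2}u_\phi\in\mathcal D$. Integrating (9) with $F$ in place of $f$ gives $\frac\lambda2\|F\|_{H^1(\mathbb R)}^2\le\|Su_\phi\|_\pi^2=\|\phi\|_\pi^2$. Together with (8), this yields

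$$
\|\phi\|_\pi^2=\int\phi'u_\phi\,d\pi=\int gF\,dx=\tfrac12\langle f,F\rangle_{H^1(\mathbb R)}\le\lambda^{-1/2}\|v_\phi\|_{\mathcal H}\|\phi\|_\pi ,
$$

which is (P). ∎

### B.3 Proof of Proposition 7

Here $V''=1$, so $S:H^1(\pi)\to L^2(\pi)$ is an isometry by (10).

*Construction.* Choose a sequence $g_n\in\mathcal D$ every tail of which is dense in $C_0(\mathbb R)$ for the uniform norm. Put $f_n=g_n+n^{-1}\sin(\omega_nx)$, and let $(e_n)$ be the Gram–Schmidt orthonormalisation of $(f_n)$ in $H^1(\pi)$. We choose the frequencies inductively so that $\|e_n\|_\infty\le2^{-n}$.

Suppose that $e_1,\ldots,e_{n-1}$ are fixed. They are smooth and bounded, with bounded derivatives. The coefficients

$$
\langle f_n,e_j\rangle_{H^1(\pi)}=\int f_n\,\big(e_j+S(e_j')\big)\,d\pi,\qquad j<n,
$$

are bounded uniformly in $\omega_n$. As $\omega_n\to\infty$, the residual $f_n-\sum_{j<n}\langle f_n,e_j\rangle_{H^1(\pi)}e_j$ therefore stays uniformly bounded, while its $H^1(\pi)$-norm diverges. Any sufficiently large $\omega_n$ will do.

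The kernel $k(x,y)=\sum_ne_n(x)e_n(y)$ is bounded, continuous, symmetric and positive definite. Suppose that $\iint k\,d\mu\,d\mu=0$ for a finite signed measure $\mu$. Then $\mu$ annihilates every $e_n$, and hence every $f_n$. Thus $|\int g_n\,d\mu|\le|\mu|(\mathbb R)/n$, and density forces $\mu=0$. Assumptions 1–3 follow.

*The curvature bound holds.* For $\Psi\in\mathcal D$, let $c_n=\int e_n\Psi'\,d\pi=\langle\Psi,Se_n\rangle_\pi$. Then $v_\Psi=\sum_nc_ne_n$, and $\|v_\Psi\|_{\mathcal H}^2=\sum_nc_n^2$ by (2). The series for $v_\Psi$ therefore converges in $H^1(\pi)$, so

$$
\mathcal L\Psi=\sum_n\langle\Psi,Se_n\rangle_\pi\,Se_n .
$$

The functions $Se_n$ are orthonormal in $L^2(\pi)$. Hence $\mathcal L$ extends to an orthogonal projection, and $\|\mathcal L\Psi\|_\pi=\|v_\Psi\|_{\mathcal H}$.

*The Poincaré inequality fails.* Take a nonzero $\eta\in\mathcal D$ supported in $[0,1]$ with $\int\eta\,dx=0$. For $a\ge1$, let $\phi_a=\eta(\cdot-a)/\pi\in\mathcal D_0$. Then $\pi\phi_a'=\eta'(x-a)+x\,\eta(x-a)$. Since $k$ is bounded, $\|v_{\phi_a}\|_{\mathcal H}=O(a)$. On the other hand, $\|\phi_a\|_\pi^2\ge c\,e^{a^2/2}$ with $c>0$. ∎

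### B.4 Proof of Proposition 10

*Part 1.* Let $\eta(y)=\exp(-1/(1-|y|^2))$ on the open unit ball, extended by zero. Take points $a_n$ with $|a_n|\to\infty$, and set

$$
\theta_n=\frac1{1+|\nabla V(a_n)|},\qquad b_n=\theta_n\nabla V(a_n+\cdot),\qquad m_n=\theta_n\nabla\eta+\eta\,b_n .
$$

For $\Psi_n=\theta_n\,\eta(\cdot-a_n)/\pi$ we have $v_{\Psi_n}=(h*m_n)(\cdot-a_n)$.

On the closed unit ball, the $b_n$ are uniformly bounded and uniformly Lipschitz. Thus $m_n$ and $\nabla\cdot m_n$ are uniformly bounded and supported in that ball. It follows that $\mathcal L\Psi_n\to0$ pointwise, with $|\mathcal L\Psi_n|\le C(1+|\nabla V|)$. We saw in Appendix B.1 that $\nabla V\in L^2(\pi)$, so $\|\mathcal L\Psi_n\|_\pi\to0$.

By Arzelà–Ascoli, we may pass to a subsequence along which $\theta_n\to\theta$ and $b_n\to b$ uniformly on the ball, with $\theta+|b(0)|=1$. The limit $m=\theta\nabla\eta+\eta b$ is not identically zero. If $\theta=0$, then $m(0)\ne0$. If $\theta>0$, then $m=0$ would make $\nabla\log\eta$ bounded on the open ball, which it is not. Hence $\|v_{\Psi_n}\|_{\mathcal H}=\|Km_n\|_{\mathcal H}\to\|Km\|_{\mathcal H}>0$, and (C) fails.

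*Part 2.* Take a nonzero $\eta\in\mathcal D$ with $\int\eta\,dx=0$. Put $\eta_\varepsilon=\eta(\cdot/\varepsilon)$ and $\phi_\varepsilon=\eta_\varepsilon/\pi\in\mathcal D_0$. Since $\int\nabla\eta_\varepsilon\,dx=0$,

$$
v_{\phi_\varepsilon}=\int(k_y-k_0)\,\nabla\eta_\varepsilon(y)\,dy+\int k_y\,\eta_\varepsilon(y)\nabla V(y)\,dy .
$$

Continuity of $y\mapsto k_y$ gives $\|v_{\phi_\varepsilon}\|_{\mathcal H}=o(\varepsilon^{d-1})$ as $\varepsilon\to0$, whereas $\|\phi_\varepsilon\|_\pi\ge c\,\varepsilon^{d/2}$ with $c>0$. Since $d-1\ge d/2$, (P) fails. ∎

## References

D. Bakry, I. Gentil and M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.

M. Bauer, M. Bruveris and P. W. Michor. Overview of the geometries of shape spaces and diffeomorphism groups. *Journal of Mathematical Imaging and Vision*, 50, 2014. arXiv:1305.1150.

J. A. Carrillo, J. Skrzeczkowski and J. Warnett. The Stein-log-Sobolev inequality and the exponential rate of convergence for the continuous Stein variational gradient descent method. arXiv:2412.10295, 2024.

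L. Chizat, M. Colombo, R. Colombo and X. Fernández-Real. Quantitative local convergence of mean-field Stein variational gradient flow. arXiv:2605.09456, 2026.

K. Chwialkowski, H. Strathmann and A. Gretton. A kernel test of goodness of fit. In *International Conference on Machine Learning*, 2016.

[DNS] A. Duncan, N. Nüsken and L. Szpruch. On the geometry of Stein variational gradient descent. *Journal of Machine Learning Research*, 24(56):1–39, 2023. arXiv:1912.00894.

A. Korba, A. Salim, M. Arbel, G. Luise and A. Gretton. A non-asymptotic analysis for Stein variational gradient descent. In *Advances in Neural Information Processing Systems*, 2020.

Q. Liu. Stein variational gradient descent as gradient flow. In *Advances in Neural Information Processing Systems*, 2017.

Q. Liu, J. Lee and M. Jordan. A kernelized Stein discrepancy for goodness-of-fit tests. In *International Conference on Machine Learning*, 2016.

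Q. Liu and D. Wang. Stein variational gradient descent: a general purpose Bayesian inference algorithm. In *Advances in Neural Information Processing Systems*, 2016.

N. Nüsken and D. R. M. Renger. Stein variational gradient descent: many-particle and long-time asymptotics. arXiv:2102.12956, 2021.

C. J. Oates, M. Girolami and N. Chopin. Control functionals for Monte Carlo integration. *Journal of the Royal Statistical Society, Series B*, 79, 2017.

I. Steinwart and A. Christmann. *Support Vector Machines*. Springer, 2008.

Y. Wang and W. Li. Accelerated information gradient flow. *Journal of Scientific Computing*, 90, 2022.
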